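# Coordinate Ascent Variational Inference for log-concave measures on a grid: the critical mesh size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate Ascent Variational Inference (CAVI) converges for log-concave targets because the mean field problem is convex along Wasserstein geodesics. When the factors are stored on a grid, these geodesics no longer exist. We determine how fine the grid must be for the convergence to survive. Let the potential on $\mathbb R^d$ be $\lambda$-strongly convex with $L$-Lipschitz gradient, and let each variable interact non-quadratically with fewer than $D\le d$ others. Up to a universal constant, the critical mesh size is $\sqrt\lambda/(L\sqrt D)$. Below it, CAVI on the grid has a unique fixed point and converges at the exponential rate proved by Arnese and Lacker in the continuum. Above it, CAVI can be trapped and the mean field problem is NP-hard. A single random shift of the grid relaxes the requirement for dense models from $d^{-1/2}$ to $d^{-1/4}$, up to a logarithm.

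## 1. Introduction

Mean field variational inference (MFVI) replaces a probability measure $\rho\propto e^{-\psi}$ on $\mathbb R^d$ by a product measure $\mu$ minimizing the relative entropy $H(\mu\,\|\,\rho)$. The CAVI algorithm looks for this product by optimizing its factors in turn. Arnese and Lacker [2] proved that CAVI converges exponentially fast when $\psi$ is smooth and strongly convex. Their proof rests on the convexity of the problem in the geometry of optimal transport.

The iterates in that theorem are densities on the real line. Outside of conjugate models they have no finite description, and the simplest way to run the algorithm is to tabulate each factor on a grid and replace integrals by sums. The result is again CAVI, now for the restriction of $\rho$ to a lattice. But measures on a lattice cannot be joined by Wasserstein geodesics, so the reason for convergence has been lost. An estimate of the quadrature error does not restore it, because an approximately correct iteration can have many fixed points.

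In this paper we ask for which mesh sizes the theorem of [2] remains true on the grid, and we answer the question up to a universal constant.

### 1.1. Setting and main results

All blocks are one-dimensional. We assume that $\psi\in C^2(\mathbb R^d)$ and
$$\lambda \,\mathrm{Id}\le\nabla^2\psi\le L\,\mathrm{Id},\qquad \lambda>0,\qquad\kappa:=L/\lambda. \tag{1.1}$$
The MFVI problem then has a unique solution $\mu_*$ [2, 13]. Let $N_i$ consist of $i$ and all $j$ for which $\partial_{ij}\psi$ is not constant. We say that $\psi$ has *degree at most $D$* if $|N_i|\le D$ for every $i$. One may always take $D=d$. We call $\psi$ *pairwise* if it is a sum of functions of two variables.

Fix a mesh size $h>0$ and a shift $u\in[0,h)^d$. Set $\Gamma_i=u_i+h\mathbb Z$ and $\Gamma=\prod_i\Gamma_i$, and let $\rho_\Gamma$ be the probability measure on $\Gamma$ proportional to $e^{-\psi}$. The problem on the grid is to minimize $H(\nu):=H(\nu\,\|\,\rho_\Gamma)$ over product measures. Up to an additive constant, $H$ is the negative evidence lower bound
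$$\mathcal F(\nu)=\int\psi\,d\nu+\sum_{y\in\Gamma}\nu(y)\log\nu(y).$$

For a product measure $\nu$ with finite second moment, write
$$F_i^\nu(x)=\int\psi(x,y^{-i})\,\nu^{-i}(dy^{-i}),\qquad x\in\mathbb R .$$
One sweep of CAVI on $\Gamma$ replaces $\nu^i$, successively for $i=1,\dots,d$, by the probability measure on $\Gamma_i$ proportional to $e^{-F_i^\nu}$. We denote by $\nu_n$ the result of $n$ sweeps, starting from any product measure $\nu_0$ with finite second moment. A fixed point $\nu$ has a natural *extension* $\hat\nu$ to $\mathbb R^d$, namely the product of the densities proportional to $e^{-F_i^\nu}$.

Throughout, $c$ and $C$ are positive universal constants, and $O(\cdot)$ hides only universal constants.

**Theorem 1.1.** *Let $\psi$ satisfy (1.1) and have degree at most $D$. Suppose that*
$$\kappa Lh^2D\le c. \tag{1.2}$$
*Then the following hold for every shift $u$.*

1. *CAVI on $\Gamma$ has exactly one fixed point $\nu_*$, and it is the unique minimizer of $H$ among product measures.*
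2. *For $n\ge1$,*
$$H(\nu_n)-H(\nu_*)\le\Big(1-\frac{c}{\kappa^2d}\Big)^{n-1}\big(H(\nu_1)-H(\nu_*)\big).$$
3. *$H(\hat\nu_*\,\|\,\mu_*)\le C\kappa^2L^2h^4\,dD$.*

Apart from the value of $c$, the rate in (2) is that of [2, Theorem 1.1(4)]. The next theorem shows that condition (1.2) cannot be weakened, and that changing the algorithm does not help.

**Theorem 1.2.** *Fix $\lambda,L,h,u$ and an integer $D\ge2$ with $\kappa\ge C$, $\lambda h^2\le 1/C$ and*
$$\kappa Lh^2D\ge C .$$

1. *For every $d>D$, there are a pairwise $\psi$ of degree at most $D$ satisfying (1.1), and an initialization, such that $H(\nu_n)\ge\min H+d/(\kappa D)$ for all $n$.*
2. *For an explicit family of such potentials, indexed by graphs, it is NP-hard to approximate $\min\mathcal F$ within an additive error of $d/(C\kappa D)$.*

The condition $\lambda h^2\le1/C$ says only that the mesh is smaller than the largest length scale allowed by (1.1).

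These examples are tuned to the position of the grid. This suggests drawing the shift at random, once, before running the algorithm.

**Theorem 1.3.** *Let $\psi$ satisfy (1.1), let $\beta\in(0,1)$, and let $u$ be uniform on $[0,h)^d$. Suppose that*
$$\kappa Lh^2\sqrt{d\log(4\kappa d/\beta)}\le c. \tag{1.3}$$
*Then, with probability at least $1-\beta$, conclusion (1) of Theorem 1.1 holds, conclusion (2) holds for all initializations with $\kappa^3d^3$ in place of $\kappa^2d$, and*
$$H(\hat\nu_*\,\|\,\mu_*)\le C\kappa^2L^2h^4\,d\,\log(4/\beta). \tag{1.4}$$

**Remark 1.4.** For fixed $\beta<1/2$, the bound (1.4) is of the right order, by Proposition A.1. Thus (1.3) is necessary, up to the logarithm, if the solution is to be close to $\mu_*$ in relative entropy. We do not know whether uniqueness alone persists on coarser random grids. We have not optimized the rate in Theorem 1.3, and we do not study the truncation of $\Gamma$ to a finite box.

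### 1.2. What remains of the Wasserstein geometry

We do not prove that the problem on the grid is convex. We prove that its Hessian is positive *at every fixed point*. This makes every fixed point attracting, and connectedness then leaves room for only one. The rate follows because each late iterate is an exact fixed point for a slightly different convex potential.

To bound the Hessian, we write a fixed point exactly as the randomized rounding of a continuous product measure. This replaces $\psi$ by its multilinear interpolation. Convexity and a Brascamp–Lieb inequality give a margin of order $1/\kappa$, and each variable receives interpolation errors of total size $Lh^2D$. Comparing the two gives (1.2).

These errors can add up. Let $L$ be of order one and $\theta=h/2\pi$. The function $\theta^2\cos((z-\theta x)/\theta)$ has bounded curvature, so it can be hidden in a convex function of $z-\theta x$. For $z\in h\mathbb Z$ it equals $\theta^2\cos x$. Using $D-1$ such variables $z$, we obtain a non-convex potential in $x$ of size $h^2D$ that oscillates on a scale much longer than the mesh.

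### 1.3. Application to Bayesian linear regression

Consider the posterior studied in [2, Section 1.4],
$$\psi(b)=\sum_i\phi(b_i)+\frac1{2\sigma^2}|y-Xb|^2,$$
with $\phi\in C^2$, and assume (1.1). The mixed second derivatives are constant, so $D=1$ for every design matrix $X$. Theorem 1.1 therefore applies whenever $h\le c\sqrt\lambda/L$, regardless of the number of covariates.

### 1.4. Related literature

The closest work is [2], together with the random scan analysis of Lavenant and Zanella [14]. Both require a convex state space. Bhattacharya, Pati and Yang [3] and Caprio, Corenflos and Power [7] prove convergence under bounds on the strength of the interactions, and [7] treats discrete spaces. For Gaussian targets with many blocks, the condition of [7] is a form of diagonal dominance, which (1.1) does not imply. We know of no earlier result giving uniqueness or global convergence on a lattice from log-concavity.

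Jiang, Chewi and Pooladian [12] discretize the transport maps instead of the state space, which preserves convexity and leads to different algorithms. The stability of $\mu_*$ under changes of a strongly log-concave target is studied in [17], and Proposition 4.2 below is an estimate of that kind. For the complexity of mean field problems in spin systems, see [11].

Several of our tools are classical. Lemma 2.3 combines the Brascamp–Lieb inequality [5], the test function method of Chen and Wang [8], and the perturbation argument of Holley and Stroock [10]. Random shifts of quadrature rules go back to Cranley and Patterson [9]. The change of measure in Section 5 is the one behind PAC-Bayesian bounds [15].

### Outline of the paper

Section 2 constructs continuous lifts of measures on a one-dimensional grid. Section 3 reduces global convergence to the stability of fixed points. Sections 4, 5 and 6 prove Theorems 1.1, 1.3 and 1.2, respectively.

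## 2. Log-concave measures on a one-dimensional grid

In Sections 2–5 we rescale space so that $L=1$ and $\lambda=1/\kappa$. We assume
$$\kappa h^2\le c_0,\qquad Dh^4\le1, \tag{2.1}$$
where $c_0$ is a small universal constant. This follows from (1.2), and also from (1.3) with $D=d$.

Let $\mathcal C$ be the set of $f\in C^2(\mathbb R)$ with $\lambda/2\le f''\le2$, and let $x_f$ denote the minimizer of $f$. Define probability measures on $\mathbb R$ and on a grid of mesh $h$ by
$$\mu_f(x)=e^{-f(x)}/Z,\qquad \nu_f(y)=he^{-f(y)}/Z_h .$$
Integration by parts gives $\int|x-x_f|^2d\mu_f\le2\kappa$, and $\int|f'|^{2k}d\mu_f\le C_k$ for each integer $k\ge 1$.

**Lemma 2.1.** *The monotone coupling of $X\sim\mu_f$ and $Y\sim\nu_f$ satisfies $|X-Y|\le h$.*

*Proof.* Let $X^-$ and $X^+$ be $X$ rounded down and up to the grid. The ratio $\mathbb P(X^-=y)/\nu_f(y)$ is proportional to $\int_0^he^{f(y)-f(y+z)}dz$, which is nonincreasing in $y$ by convexity. Hence $X^-$ is stochastically smaller than $Y$. In the same way, $X^+$ is stochastically larger. ∎

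### 2.1. Lifting a measure

Let $\tau(x)=h^{-1}(1-|x|/h)_+$. The piecewise linear interpolation of a grid function $\varphi$ is $I\varphi(x)=\sum_yh\tau(x-y)\varphi(y)$. A density $p$ is a *lift* of a grid measure $\nu$ if $h(p*\tau)=\nu$ on the grid. Equivalently, $\int I\varphi\,dp=\int\varphi\,d\nu$ for all $\varphi\in L^1(\nu)$. Set
$$\Lambda(t)=\int e^{tx/h}\tau(x)\,dx=\Big(\frac{\sinh(t/2)}{t/2}\Big)^2 .$$
The function $\log\Lambda$ is even, convex and $1$-Lipschitz. It lies between $0$ and $t^2$, and its derivative is at least $1/2$ for $t\ge4$.

On a cell $[y,y+h]$ we write $s=(x-y)/h$, $t=hf'(y)$ and $\nabla\varphi=\varphi(y+h)-\varphi(y)$. Call a positive function $q$ *cellwise exponential* if on each cell it is proportional to $e^{-ts}(1+O(h^2))$. For such $q$ and any grid function $\varphi$, there is a function $R_q\varphi$ such that, on each cell,
$$\int(1-s)\big(R_q\varphi-\varphi(y)\big)q=0,\qquad\int s\big(R_q\varphi-\varphi(y+h)\big)q=0,\qquad|R_q\varphi-\varphi(y)|\le C|\nabla\varphi|. \tag{2.2}$$

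To see this, consider the probability densities on $[0,1]$ proportional to $(1-s)e^{-ts}$ and $se^{-ts}$. Their total variation distance is positive and continuous in $t$, and it tends to $1/e$ as $|t|\to\infty$. So there is a set $E$ whose probabilities under the normalizations of $(1-s)q$ and $sq$ differ by at least $c$. Take $R_q\varphi$ to be the affine function of $1_E$ that solves the two equations.

Adding the equations for two adjacent cells gives
$$(qR_q\varphi)*\tau=\varphi\cdot(q*\tau)\quad\text{on the grid}. \tag{2.3}$$

**Lemma 2.2.** *Let $f\in\mathcal C$. Then $Z/Z_h=1+O(h^2)$, and $\nu_f$ has a cellwise exponential lift $p_f$ such that*
$$p_f=(1+O(h^2))\frac{\mu_f}{\Lambda(hf')},\qquad \mathbb W_2(p_f*\tau,\mu_f)\le Ch^2 .$$

*Proof.* Let $q=e^{-f}/(Z_h\Lambda(hf'))$ and $\omega_k(x)=f'(x+kh)-f'(x-kh)\le4kh$. For $|z|\le h$,
$$q(x+z)=q(x)e^{-f'(x)z}\big(1+O(h\omega_1(x))\big).$$
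Thus $q$ is cellwise exponential and $q*\tau=(1+O(h\omega_1))e^{-f}/Z_h$. Put $\varphi=\nu_f/(h\,q*\tau)$ on the grid, and let $p_f=qR_q\varphi$. This is a lift by (2.3). By (2.2), $R_q\varphi=1+O(h\omega_2)$, and hence
$$p_f*\tau=(Z/Z_h)(1+O(h\omega_3))\,\mu_f . \tag{2.4}$$
Integrating (2.4) gives $Z/Z_h=1+O(h^2)$. Only the Wasserstein bound remains.

For $z\ge x\ge x_f$ we have
$$\int_x^z\omega_3\le Ch(1+f'(z)),\qquad f'(z)^2\le f'(x)^2+4(f(z)-f(x)).$$
Integrate by parts, and then use $f(z)-f(x)$ as the variable of integration, to get
$$\int_x^\infty\omega_3\,d\mu_f\le Ch\int_x^\infty(1+f')f'\,d\mu_f\le Ch(1+|f'(x)|)\mu_f(x).$$
The symmetric bound holds to the left of $x_f$. Taking $x=x_f$ in both and using (2.4), we find $|Z/Z_h-1|\le Ch^2\mu_f(x_f)$.

A log-concave law has an increasing hazard rate, so $\mu_f(x_f)\mu_f([x,\infty))\le\mu_f(x)$ for $x\ge x_f$, and symmetrically on the left. The difference $G$ between the distribution functions of $p_f*\tau$ and $\mu_f$ therefore satisfies $|G|\le Ch^2(1+|f'|)\mu_f$. We conclude by the inequality $\mathbb W_2(\mu,\mu')\le2\|\mu-\mu'\|_{\dot H^{-1}(\mu)}$ of [16], which here reads $\mathbb W_2^2\le4\int G^2/\mu_f\,dx$. ∎

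### 2.2. A Brascamp–Lieb inequality

The lift is not uniformly comparable to $\mu_f$. It nevertheless satisfies the Brascamp–Lieb inequality with a constant close to one. Call $[x_f-h^{-6},x_f+h^{-6}]$ the *window* of $f$.

**Lemma 2.3.** *Let $f,g\in\mathcal C$, and suppose that $f-g$ has oscillation at most $\delta\le1$ on the window of $f$. Then, for Lipschitz $\zeta$,*
$$\operatorname{Var}_{p_f}(\zeta)\le\big(1+C(\delta+h^2)\big)\int\frac{\zeta'^2}{g''}\,dp_f .$$

*Proof.* After adding a constant to $g$, we have $|f-g|\le\delta$ and hence $|f'-g'|\le C$ on the window. Let $\eta$ be a cutoff supported in the window, equal to one on its middle half, with $|\eta'|+|\eta''|\le Ch^6$. Then $\tilde g=f+\eta(g-f)$ satisfies $\lambda/4\le\tilde g''\le3$ and $|\tilde g-f|\le\delta$ on $\mathbb R$. Taylor's formula gives $h|\tilde g'-f'|\le2\delta+2h^2$.

Consequently $p_f=e^{O(\delta+h^2)}q$, where $q$ is the probability density proportional to $e^{-\tilde g}/\Lambda(h\tilde g')$. Since a variance is an infimum over centerings, it suffices to prove the inequality for $q$ with constant one.

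The function $k=\tilde g'\Lambda(h\tilde g')$ is increasing. It satisfies $\int k\,dq=0$ and $\int_x^\infty k\,dq=\Lambda(h\tilde g'(x))q(x)$. By Cauchy–Schwarz and Fubini,
$$\operatorname{Var}_q(\zeta)\le\iint_{x<y}\big(k(y)-k(x)\big)\Big(\int_x^y\frac{\zeta'^2}{k'}\Big)q(dx)q(dy)=\int\frac{\zeta'^2}{w}\,dq,$$
where
$$w=\frac{k'}{\Lambda(h\tilde g')}=\tilde g''\big(1+h\tilde g'\,(\log\Lambda)'(h\tilde g')\big).$$
On the middle half of the window, $w\ge\tilde g''=g''$. Elsewhere $|\tilde g'|\ge\lambda h^{-6}/8$, so (2.1) gives $w\ge\lambda^2h^{-5}/64\ge2\ge g''$. ∎

### 2.3. Lifting a perturbation

Let $\chi$ be bounded and compactly supported, with $\int\chi\,dp_f=0$. Its *velocity* is $v(x)=p_f(x)^{-1}\int_x^\infty\chi\,dp_f$. For locally Lipschitz $\zeta$, we then have $\int\zeta\chi\,dp_f=\int\zeta'v\,dp_f$.

**Lemma 2.4.** *In the setting of Lemma 2.3, let $\varphi$ be a finitely supported grid function with $\int\varphi\,d\nu_f=0$, and write $\|\varphi\|$ for its $L^2(\nu_f)$ norm. Let $\chi=R_{p_f}\varphi$.*

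1. *For every grid function $\zeta$, $\int(I\zeta)\chi\,dp_f=\int\zeta\varphi\,d\nu_f$.*
2. *The velocity of $\chi$ satisfies $\int g''v^2\,dp_f\le(1+C(\delta+h^2))\|\varphi\|^2$.*
3. *We have $\chi=\chi^{\rm in}+\chi^{\rm out}$, where both terms have $p_f$-mean zero, $\|\chi^{\rm in}\|_{L^2(p_f)}\le C\|\varphi\|$ and $\|\chi^{\rm out}\|_{L^1(p_f)}\le Ch^{10}\|\varphi\|$.*

*Proof.* Claim (1) is (2.3). Write $p=p_f$. The lifting property applied to $\varphi^2$ gives
$$\|\varphi\|^2=\|I\varphi\|_{L^2(p)}^2+\mathcal E,\qquad\mathcal E:=\sum_{\rm cells}|\nabla\varphi|^2\int_{\rm cell} s(1-s)\,dp\ge c\sum_{\rm cells}\frac{|\nabla\varphi|^2p({\rm cell})}{1+|t|}. \tag{2.5}$$
By (2.2), on each cell the function $\chi^\sharp=\chi-I\varphi$ has $p$-integral zero and is bounded by $C|\nabla\varphi|$. Its velocity $v^\sharp$ can thus be computed by integrating toward the end of the cell where $e^{-ts}$ is smaller. This gives $|v^\sharp|\le Ch|\nabla\varphi|/(1+|t|)$, and so $\int (v^\sharp)^2dp\le Ch^2\mathcal E$.

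Let $v^\flat$ be the velocity of $I\varphi$, and choose $\zeta$ with $\zeta'=g''v^\flat$. Then $\int g''(v^\flat)^2dp=\int\zeta\,I\varphi\,dp$, and Lemma 2.3 yields
$$\int g''(v^\flat)^2dp\le(1+C(\delta+h^2))\|I\varphi\|^2_{L^2(p)}.$$
Therefore
$$\Big(\int g''v^2dp\Big)^{1/2}\le\big(1+C(\delta+h^2)\big)\|I\varphi\|_{L^2(p)}+Ch\sqrt{\mathcal E},$$
and (2) follows from Cauchy–Schwarz and (2.5).

For (3), let $\chi^{\rm out}$ be the restriction of $\chi^\sharp$ to the cells with $|t|>1$. The bound on $\chi^{\rm in}$ follows from (2.5). By Cauchy–Schwarz,
$$\|\chi^{\rm out}\|^2_{L^1(p)}\le C\mathcal E\sum_{|t|>1}(1+|t|)p({\rm cell})\le C\mathcal E\int|hf'|^{20}d\mu_f\le Ch^{20}\|\varphi\|^2.\qquad∎$$

## 3. The CAVI algorithm on the grid

For a tuple $r=(r_1,\dots,r_d)$ of Lipschitz functions on $\mathbb R$, write $[r]^2=\sum_i\operatorname{Lip}(r_i)^2$. Call $r$ *admissible* if each $r_i$ is also $C^2$ with $|r_i''|\le\lambda/2$. An *$r$-fixed point* is a fixed point of CAVI on $\Gamma$ for the potential $\psi(x)-\sum_ir_i(x_i)$. For admissible $r$, this means that
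$$\nu^i=\nu_{f_i},\qquad f_i=F_i^\nu-r_i\in\mathcal C,\qquad i=1,\dots,d.$$

At such a point, consider the Hilbert space $\mathcal H=\bigoplus_iL^2_0(\nu^i)$ of tuples of centered functions. The second variation of the objective is
$$Q(\varphi)=\|\varphi\|^2+\sum_{i\ne j}\int\psi(y)\varphi_i(y_i)\varphi_j(y_j)\,\nu(dy)=:\langle\varphi,(1+K)\varphi\rangle .$$
The operator $K$ is self-adjoint, and it is bounded because $\psi\in L^2(\nu)$. We call $\nu$ *stable* if, for all $\varphi\in\mathcal H$ and all Lipschitz tuples $\tilde r$,
$$Q(\varphi)\ge\frac\lambda{16}\|\varphi\|^2,\qquad\langle\varphi,\tilde r\rangle^2\le4\kappa[\tilde r]^2Q(\varphi). \tag{3.1}$$

### 3.1. Stability implies uniqueness

**Proposition 3.1.** *Let $r$ be admissible, and suppose that every $r$-fixed point is stable. Then there is exactly one, and it is the unique minimizer of the corresponding problem on the grid.*

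*Proof.* We write the proof for $r=0$, the general case being identical. Let $\mathcal X$ be the Banach space of tuples of grid functions modulo constants, with norm $\max_i\sup_y|f_i(y)-f_i(u_i)|/(1+y^2)$. Let $\mathcal U\subset\mathcal X$ be the open convex set where $\liminf_{|y|\to\infty}f_i(y)/y^2>0$ for all $i$.

On $\mathcal U$, each $\nu_{f_i}$ depends smoothly on $f$ in the total variation norm with weight $1+y^2$. Since $\psi$ has quadratic growth, a sweep defines a smooth map $T:\mathcal U\to\mathcal U$. The function $H$ is continuous on $\mathcal U$, and it decreases strictly under $T$ except at fixed points.

Along an orbit $H$ is bounded, so the second moments are bounded. After one sweep, the potentials therefore belong to $\mathcal C$ and have bounded minimizers. Any subsequence has a further subsequence that converges pointwise modulo constants. The corresponding measures converge in weighted total variation by dominated convergence, so the next iterates converge in $\mathcal X$. Every orbit thus has a limit point in $\mathcal U$. By the monotonicity of $H$, this is a fixed point.

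At a fixed point, split $K=K_-+K_+$ into its lower and upper triangular parts. The derivative of $T$ is the Gauss–Seidel operator $S=-(1+K_-)^{-1}K_+$, which satisfies
$$Q(\varphi)-Q(S\varphi)=\|\varphi-S\varphi\|^2,\qquad(1+K)\varphi=(1+K_-)(\varphi-S\varphi).$$
By (3.1), $1+K$ is invertible, so $S$ is a strict contraction for the norm $\sqrt Q$. The operators $K_\pm$, and hence $S$, map $\mathcal H$ boundedly into $\mathcal X$, which embeds continuously in $\mathcal H$. So $S$ has spectral radius less than one on $\mathcal X$, and the fixed point attracts a neighborhood of itself.

It follows that every orbit converges, and that the basins of the fixed points are disjoint open sets covering $\mathcal U$. Since $\mathcal U$ is connected, there is only one. Finally, a sweep sends any product measure with $H<\infty$ into $\mathcal U$ without increasing $H$, so the fixed point is a minimizer. Every minimizer is a fixed point. ∎

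### 3.2. Bounds on the optimality gap

**Proposition 3.2.** *Let $r$ be admissible, and suppose that for every $t\in[0,1]$ all $tr$-fixed points are stable. Then the $r$-fixed point $\nu$ satisfies $H(\nu)-\min H\le2\kappa[r]^2$.*

*Proof.* Let $\nu_t$ be the unique $tr$-fixed point, with potentials $f_t\in\mathcal U$. They solve $f-F^{\nu_f}+tr=0$. The derivative of this equation in $f$ is $1+K$. It is invertible on $\mathcal H$, and hence on $\mathcal X$, because $K$ maps $\mathcal H$ into $\mathcal X$.

By the implicit function theorem and uniqueness, $t\mapsto f_t$ is $C^1$ and $(1+K)\dot f_t=-r$. Thus $Q(\dot f_t)=-\langle r,\dot f_t\rangle$, and (3.1) gives $Q(\dot f_t)\le4\kappa[r]^2$. Moreover,
$$\frac d{dt}H(\nu_t)=-\langle F^{\nu_t}-f_t,\dot f_t\rangle=-t\langle r,\dot f_t\rangle\le4t\kappa[r]^2 .$$
Integrate over $[0,1]$. ∎

Far from the minimizer, a cruder estimate is enough.

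**Lemma 3.3.** *Let $\nu=\bigotimes_i\nu_{f_i}$ with $f_i\in\mathcal C$, and suppose that each $r_i=F_i^\nu-f_i$ is Lipschitz. Then $H(\nu)-\inf H\le\kappa[r]^2+Cd$.*

*Proof.* Let $\nu'$ be a product measure with $H(\nu')<\infty$. Independently for each $i$, couple the following four variables monotonically: $X_i\sim\mu_{f_i}$, $Y_i\sim\nu^i$, $Y_i'\sim\nu'^i$, and $X_i'\sim\nu'^i*{\rm Unif}[0,h]$. Then $|X_i-Y_i|\le h$ and $|X_i'-Y_i'|\le h$. Strong convexity gives
$$\int\psi\,d(\nu'-\nu)\ge\sum_i\mathbb E\Big[(F_i^\nu)'(Y_i)(Y_i'-Y_i)+\frac\lambda2|Y_i'-Y_i|^2\Big].$$

The quantity $\sum_y\nu'^i\log(\nu'^i/h)$ equals the negative differential entropy of $X_i'$. By Lemmas 2.1 and 2.2, the corresponding quantities for $\nu^i$ and $X_i$ differ by $O(1)$. The displacement convexity of entropy [2, Section 2] now gives
$$\sum_y\nu'^i\log\nu'^i-\sum_y\nu^i\log\nu^i\ge-\mathbb E[f_i'(X_i)(X_i'-X_i)]-C\ge-\mathbb E[f_i'(X_i)(Y_i'-Y_i)]-C .$$
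We have $|(F_i^\nu)'(Y_i)-f_i'(X_i)|\le\operatorname{Lip}(r_i)+2h$. Add the inequalities, complete the square, and use $\kappa h^2\le1$. ∎

### 3.3. Progress in one sweep

Let $\Delta_n=H(\nu_n)-H(\nu_{n+1})$.

**Lemma 3.4.** *For $n\ge1$, let $f_i\in\mathcal C$ be the potential used to define $\nu^i_{n+1}$, and let $r_i=F_i^{\nu_{n+1}}-f_i$. Then $\nu_{n+1}$ is an $r$-fixed point, and*
$$|r_i''|\le\sqrt{\Delta_n},\qquad[r]^2\le Cd(\kappa+Dh^2)\Delta_n .$$

*Proof.* The first claim holds by definition. The $j$th update lowers $H$ by exactly $H(\nu_n^j\,\|\,\nu^j_{n+1})$. Hence
$$r_i(x)=\int\psi(x,\cdot)\,d(\nu_{n+1}^{-i}-\tilde\nu),$$
where $\tilde\nu$ is a product of old and new factors with $H(\tilde\nu\,\|\,\nu_{n+1}^{-i})\le\Delta_n$. Since $0\le\partial_{ii}\psi\le1$, Pinsker's inequality gives the bound on $r_i''$.

The function $G=\partial_i\psi(x,\cdot)$ is $1$-Lipschitz. It has the form $G_0+\sum_{j\notin N_i}a_jy_j$, where $G_0$ depends only on the variables in $N_i$ and $|a|\le1$. Couple $Y_j\sim\nu^j_{n+1}$ with $X_j\sim\mu_{f_j}$ as in Lemma 2.1, independently over $j$. Then
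$$G(Y)=G(X)+\big(G_0(Y)-G_0(X)\big)+\sum_{j\notin N_i}a_j(Y_j-X_j).$$
By Gaussian concentration for strongly log-concave measures and Hoeffding's lemma, the three terms are subgaussian with variance proxies $2\kappa$, $Dh^2$ and $h^2$. The variational formula for entropy then gives $|r_i'(x)|^2\le C(\kappa+Dh^2)\Delta_n$. ∎

## 4. The fixed grid case

From now on, $I$ and convolution with $\tau$ act in all $d$ variables. Define
$$\Phi=\psi*\tau,\qquad\xi=I\psi-\Phi .$$
The function $\Phi$ again satisfies (1.1).

Interpolating $\psi$ in the variable $x_l$, or convolving it with $\tau$ in that variable, adds a function with values in $[0,h^2/8]$. This function is determined by $\partial_{ll}\psi$, so it depends only on the variables in $N_l$. Telescoping over $l$, we obtain
$$\xi=\sum_{l=1}^d\xi^l,\qquad|\xi^l|\le h^2,\qquad\xi^l\text{ depends only on }(x_j)_{j\in N_l}. \tag{4.1}$$

Let $r$ be admissible and let $\nu$ be an $r$-fixed point with potentials $f_i$. Put
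$$p=\bigotimes_ip_{f_i},\qquad\xi_i(x)=\int\xi(x,\cdot)\,dp^{-i},\qquad g_i(x)=\int\Phi(x,\cdot)\,dp^{-i}-r_i(x).$$
Then $g_i\in\mathcal C$. The lifting property gives $\int I\psi(x,\cdot)\,dp^{-i}=IF_i^\nu(x)$, so that
$$f_i-g_i=\xi_i+O(h^2). \tag{4.2}$$
By (4.1), the oscillation of $\xi_i$ is at most $2Dh^2$.

**Proposition 4.1.** *There is a universal $c_1>0$ such that $\nu$ is stable whenever the following hold with some $\delta\le c_1\lambda$.*

- (a) *Each $f_i-g_i$ has oscillation at most $\delta$ on the window of $f_i$.*
- (b) *For all $\chi_i\in L^2_0(p^i)$, we have $\big|\sum_{i\ne j}\int\xi\chi_i\chi_j\,dp\big|\le\delta\sum_i\|\chi_i\|^2_{L^2(p^i)}$.*

*Proof.* By density, it suffices to prove (3.1) for finitely supported $\varphi$. Let $\chi_i$ and $v_i$ be given by Lemma 2.4, and write $\|v\|^2=\sum_i\int v_i^2dp^i$. By Lemma 2.4(1),
$$Q(\varphi)=\|\varphi\|^2+\sum_{i\ne j}\int\Phi\chi_i\chi_j\,dp+\sum_{i\ne j}\int\xi\chi_i\chi_j\,dp .$$

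In the first sum, integrate by parts and use the $(\lambda/2)$-strong convexity of $\Phi-\sum_ir_i$:
$$\sum_{i\ne j}\int\partial_{ij}\Phi\,v_iv_j\,dp\ge\frac\lambda2\|v\|^2-\sum_i\int g_i''v_i^2dp^i\ge\frac\lambda4\|v\|^2-\Big(1-\frac\lambda8\Big)\sum_i\int g_i''v_i^2dp^i .$$

In the second sum, the terms that involve only $\chi^{\rm in}$ contribute at most $C\delta\|\varphi\|^2$ in absolute value, by (b). For the remaining terms we use (4.1). The function $\xi^l$ contributes only when $i,j\in N_l$, so these terms are bounded by
$$Ch^{12}\sum_l\Big(\sum_{i\in N_l}\|\varphi_i\|\Big)^2\le Ch^{12}D^2\|\varphi\|^2\le Ch^4\|\varphi\|^2 .$$

Combining these estimates with Lemma 2.4(2),
$$Q(\varphi)\ge\frac\lambda4\|v\|^2+\Big(\frac\lambda8-C(\delta+h^2)\Big)\|\varphi\|^2\ge\frac\lambda4\|v\|^2+\frac\lambda{16}\|\varphi\|^2,$$
provided $c_0$ and $c_1$ are small. Finally,
$$|\langle\varphi,\tilde r\rangle|=\Big|\sum_i\int(I\tilde r_i)'v_i\,dp^i\Big|\le[\tilde r]\,\|v\|.\qquad∎$$

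The next estimate locates fixed points without assuming that they are stable.

**Proposition 4.2.** *Let $\mu=\bigotimes_i\mu_{f_i}$ and $\mathcal R^2=\sum_i\operatorname{Var}_{p^i}(\xi_i)+dh^4+[r]^2$. Then*
$$H(\mu\,\|\,\mu_*)+H(p\,\|\,\mu_*)\le C\kappa^2\mathcal R^2 .$$

*Proof.* Write $\mu_*^i\propto e^{-f_i^*}$ with $f_i^*=F_i^{\mu_*}$, and let $T_i$ be the monotone map from $\mu^i$ to $\mu_*^i$. By Caffarelli's theorem [6], the monotone map from $e^{-f}$ to $e^{-g}$ is $\sqrt{a/b}$-Lipschitz when $f''\le a$ and $g''\ge b>0$. Thus $T_i$ and its inverse are $\sqrt{2\kappa}$-Lipschitz.

Let $X\sim\mu$ and $v_i(x)=x-T_i(x)$. In this proof, norms are taken in $L^2(\mu)$. Define
$$G=\sum_i\mathbb E\big[(\partial_i\psi(X)-f_i'(X_i))\,v_i(X_i)\big].$$
Integration by parts gives
$$\mathbb E[f_i'v_i]=\mathbb E[1-T_i'],\qquad \mathbb E[\partial_i\psi(T(X))v_i]=\mathbb E[(f_i^*)'(T_i)v_i]=\mathbb E[1/T_i'-1].$$
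By the strong monotonicity of $\nabla\psi$ and the bound on $T_i'$,
$$G\ge\lambda\|v\|^2+\sum_i\mathbb E\Big[T_i'+\frac1{T_i'}-2\Big]\ge\frac\lambda2\big(\|v\|^2+\|v'\|^2\big). \tag{4.3}$$
The change of variables formula and $(f_i^*)''\le1$ give
$$H(\mu\,\|\,\mu_*)\le\frac12\|v\|^2+\sum_i\mathbb E\Big[\frac1{T_i'}-1+\log T_i'\Big]\le\kappa G. \tag{4.4}$$

To bound $G$ from above, let $\tilde p=p*\tau$ and write
$$G=\sum_i\mathbb E\big[(F_i^\mu-F_i^{\tilde p})'v_i\big]+\sum_i\mathbb E\big[(F_i^{\tilde p}-F_i^\nu)'v_i\big]+\sum_i\mathbb E[r_i'v_i].$$
The last sum is at most $[r]\,\|v\|$.

For the first sum, couple $\tilde X\sim\tilde p$ with $X$ monotonically in each coordinate. The vector with entries $\partial_i\psi(X)-\partial_i\psi(X_i,\tilde X^{-i})$ has norm at most $2|X-\tilde X|$. By Lemma 2.2, the first sum is at most $C\sqrt d\,h^2\|v\|$.

In the second sum, $F_i^\nu-F_i^{\tilde p}=\xi_i+O(h^2)$. Integrate by parts and use the identity $\mathbb E(f_i'v_i-v_i')^2=\mathbb E[f_i''v_i^2+v_i'^2]$. This bounds the $i$th term by
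$$C\big(\operatorname{Var}_{\mu^i}(\xi_i)+h^4\big)^{1/2}\big(\|v_i\|^2+\|v_i'\|^2\big)^{1/2}.$$
We have $\mu^i\le Cp^i$ on $\{h|f_i'|\le1\}$, and the complement has $\mu^i$-measure at most $Ch^8$. Hence
$$\operatorname{Var}_{\mu^i}(\xi_i)\le C\operatorname{Var}_{p^i}(\xi_i)+CD^2h^{12}\le C\operatorname{Var}_{p^i}(\xi_i)+Ch^4.$$

Together with (4.3), these bounds give $G\le C\mathcal R\sqrt{\kappa G}$. The claim for $\mu$ now follows from (4.4).

To pass to $p$, let $w=p^i/\mu^i$. By Lemma 2.2, $w\le2$ and $\int(w-1)^2d\mu^i\le Ch^4$. The function $j(x)=x\log x-x+1$ satisfies
$$j(wx)\le C\big(j(x)+x(w-1)^2\big)\qquad\text{for }w\in[0,2],$$
as one checks separately for $x\le2$ and $x>2$. Take $x=\mu^i/\mu_*^i$ and integrate against $\mu_*^i$ to get $H(p^i\,\|\,\mu_*^i)\le CH(\mu^i\,\|\,\mu_*^i)+Ch^4$. Sum over $i$. ∎

*Proof of Theorem 1.1.* Consider any admissible $r$ and any $r$-fixed point. By (4.2), condition (a) of Proposition 4.1 holds with $\delta=CDh^2$. For independent centered variables,
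$$\Big\|\sum_{i\ne j}\chi_i\chi_j\Big\|_{L^2}\le\sqrt2\sum_i\|\chi_i\|^2_{L^2}. \tag{4.5}$$
Apply this to each term of (4.1), with $i,j\in N_l$. Each index lies in at most $D$ of the sets $N_l$, so (b) also holds with $\delta=CDh^2$. By (1.2), all these fixed points are stable, and Proposition 3.1 proves (1).

For (2), take $r$ from Lemma 3.4, so that $[r]^2\le C\kappa d\Delta_n$. If $\Delta_n\le\lambda^2/4$, then $r$ is admissible and we apply Proposition 3.2. Otherwise $d\le4\kappa^2d\Delta_n$ and we apply Lemma 3.3. In both cases
$$H(\nu_{n+1})-H(\nu_*)\le C\kappa^2d\,\big(H(\nu_n)-H(\nu_{n+1})\big),$$
which gives (2) by induction.

For (3), the centered conditional expectations of $\xi^l$ given different coordinates are orthogonal in $L^2(p)$. Therefore
$$\sum_i\operatorname{Var}_{p^i}(\xi_i)\le D\sum_l\sum_i\operatorname{Var}_p\big(\mathbb E_p[\xi^l\mid x_i]\big)\le D\sum_l\operatorname{Var}_p(\xi^l)\le dDh^4 .$$
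Apply Proposition 4.2 with $r=0$. ∎

## 5. The randomly shifted case

A random shift produces cancellation in (4.1). The fixed points depend on the shift, so we need a bound that holds for all measures $p$ at once.

*Proof of Theorem 1.3.* Take $D=d$ and set $\sigma=h^2\sqrt d$. For each $x$, the average of $I\psi(x)$ over $u$ is $\Phi(x)$. Changing one coordinate of $u$ changes $I\psi(x)$ by at most $h^2/8$. The bounded differences inequality [4, Theorem 6.2] gives $\mathbb P(|\xi(x)|\ge t)\le2e^{-128t^2/\sigma^2}$, and hence
$$\mathbb E\exp\big(\xi(x)^2/\sigma^2\big)\le2 .$$

Let $\mathcal N_i$ be the set of points of $h\mathbb Z$ within $3h^{-6}$ of the mean of $\mu_*^i$. It has at most $7h^{-7}$ points, and neither it nor $\mu_*$ depends on $u$. By Markov's inequality and a union bound, with probability at least $1-\beta$,
$$\int e^{\xi^2/\sigma^2}d\mu_*\le\frac4\beta,\qquad\int e^{\xi(x,\cdot)^2/\sigma^2}d\mu_*^{-i}\le\frac{28d}{\beta h^7}\quad\text{for all }i\text{ and }x\in\mathcal N_i .$$
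Fix such a shift. By the variational formula for entropy, every product measure $p$ satisfies
$$\int\xi^2dp\le\sigma^2\Big(H(p\,\|\,\mu_*)+\log\frac4\beta\Big),\qquad\max_i\max_{x\in\mathcal N_i}\xi_i(x)^2\le\sigma^2\Big(H(p\,\|\,\mu_*)+\log\frac{28d}{\beta h^7}\Big). \tag{5.1}$$

Let $r$ be admissible with $\kappa[r]\le1$, and let $\nu$ be an $r$-fixed point, with $p$ and $\mu$ as in Section 4. We have $\sum_i\operatorname{Var}_{p^i}(\xi_i)\le\int\xi^2dp$. Insert (5.1) into Proposition 4.2. The entropy $H(p\,\|\,\mu_*)$ is finite and $\kappa\sigma\le c$, so this entropy can be absorbed into the left side. We obtain
$$H(\mu\,\|\,\mu_*)+H(p\,\|\,\mu_*)\le C\kappa^2\sigma^2\log(4/\beta)+C\kappa^2[r]^2\le C. \tag{5.2}$$
For $r=0$ this gives (1.4).

We now check stability. Since $h^{-4}=\kappa^2d/(\kappa\sigma)^2$,
$$\log\frac{28d}{\beta h^7}\le C\log\frac{4\kappa d}\beta+C\log\frac1{\kappa\sigma}.$$
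By (1.3) and (5.2), both right-hand sides in (5.1) are therefore at most $Cc\lambda^2$. In view of (4.5), condition (b) holds with $\delta=C\sqrt c\,\lambda$.

By (5.2) and Talagrand's inequality for $\mu_*^i$, the point $x_{f_i}$ lies within $C\sqrt\kappa\le h^{-6}$ of the mean of $\mu_*^i$. So the window of $f_i$ is contained in the convex hull of $\mathcal N_i$. By (4.2), $|f_i-g_i|\le C\sqrt c\,\lambda$ on $\mathcal N_i$. Since $|f_i''-g_i''|\le1$, this bound extends to the window with an extra error of at most $h^2$. This proves (a). For small $c$, all these fixed points are stable, and Proposition 3.1 gives uniqueness.

Finally, the tuple $r$ of Lemma 3.4 satisfies $[r]^2\le C\kappa d^2\Delta_n$. If $\Delta_n\le1/(C\kappa^3d^2)$, then $r$ is admissible with $\kappa[r]\le1$, and Proposition 3.2 applies. Otherwise we use Lemma 3.3. In both cases $H(\nu_{n+1})-H(\nu_*)\le C\kappa^3d^3\Delta_n$, which gives the stated rate. ∎

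## 6. The coarse grid case

This section proves Theorem 1.2. By translation we may assume that $u=0$.

### 6.1. The potentials

Let $B$ be a large universal constant, to be fixed below. The constant $C$ in Theorem 1.2 will be large in terms of $B$. Let $m$ be the least positive integer for which
$$\sigma:=\big(224\pi^2B\lambda/(mh^2)\big)^{1/2}\le L/5,$$
and put $\varepsilon=28\lambda/\sigma$. The hypothesis $\kappa Lh^2D\ge C$ gives $m\le D-1$. If $m\ge2$ then $\varepsilon\le200/\kappa$, and if $m=1$ then $\varepsilon\le h\sqrt\lambda$. The other two hypotheses thus ensure that
$$140/\kappa\le\varepsilon\le B^{-3}.$$

Multiply all lengths by $\sqrt\sigma$, and keep the letter $h$ for the new mesh size. In these units, (1.1) holds as soon as the Hessian lies between $\varepsilon/28$ and $5$. With $\theta=h/2\pi$, our choices give
$$A:=m\theta^2/2=B\varepsilon,\qquad A^2\le\varepsilon/B .$$

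Let $\mathcal G$ be a graph with $k$ vertices and maximum degree at most $3$. Let $P$ be the identity plus one quarter of its adjacency matrix, so that the eigenvalues of $P$ lie in $[1/4,7/4]$. Attach variables $x_a,y_a,z_{a1},\dots,z_{am}$ to each vertex $a$, and define
$$\psi_{\mathcal G}=\frac\varepsilon2y^\top Py+\sum_a\Big(\frac12(x_a-y_a)^2+\sum_{j=1}^m\phi(z_{aj}-\theta x_a)\Big),\qquad\phi(t)=\frac{t^2}2+\frac{\theta^2}2\cos\frac t\theta .$$
This potential is pairwise and has degree $m+1\le D$. Since $\phi''\in[1/2,3/2]$ and $m\theta^2\le1$, its Hessian is at most $5$. The Hessian is at least $\varepsilon/28$ because
$$|x|^2+|y|^2+|z|^2\le6|x-y|^2+2\sum_{a,j}(z_{aj}-\theta x_a)^2+7|y|^2.$$

On the grid, writing $w=(x,y,z)$, we have
$$\psi_{\mathcal G}(w)=\frac12w^\top Mw+A\sum_a\cos x_a, \tag{6.1}$$
where $M$ is the matrix of the quadratic terms. Its diagonal entries are $1+2A$, $1+\varepsilon$ and $1$.

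### 6.2. The mean field landscape

Define
$$V(y)=\frac\varepsilon2y^\top Py+Ae^{-1/2}\sum_a\cos y_a .$$
A bar denotes the mean under $\nu$.

**Lemma 6.1.** *There is a number $b_0$, independent of $\mathcal G$, with the following properties.*

1. *Every product measure on the grid with finite second moment satisfies $\mathcal F(\nu)\ge kb_0+V(\bar y)-O(k\varepsilon/B)$.*
2. *For each $y\in[-3\pi,3\pi]^k$, there is a product measure with $\max_a|\bar y_a-y_a|\le1$ and $\mathcal F(\nu)\le kb_0+V(y)+O(k\varepsilon/B)$.*

*Proof.* Let $\gamma^i_b$ be the probability measure on $h\mathbb Z$ proportional to $e^{-M_{ii}(t-b)^2/2}$. We use Poisson summation. Uniformly in $b$, and up to errors $O(e^{-1/h^2})$:

- its log-normalizer is $\frac12\log(2\pi/(M_{ii}h^2))$;
- its mean is $b$;
- the mean of $\cos t$ is $e^{-1/(2M_{ii})}\cos b$.

Summed over the $m+2$ variables of a vertex, these errors are $O(A^2)$. Let $-b_0$ be the sum of the main terms of the log-normalizers over one vertex. By (6.1) and independence,
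$$\mathcal F(\nu)=kb_0+\frac12\bar w^\top M\bar w+\sum_iH(\nu^i\,\|\,\gamma^i_{\bar w_i})+A\sum_a\int\cos x_a\,d\nu+O(kA^2). \tag{6.2}$$

If $i$ is the index of $x_a$, then Hoeffding's lemma and the variational formula give
$$H(\nu^i\,\|\,\gamma^i_{\bar x_a})+A\int\cos x_a\,d\nu\ge Ae^{-1/2}\cos\bar x_a-O(A^2).$$
Moreover,
$$\tfrac12(\bar x_a-\bar y_a)^2+Ae^{-1/2}\cos\bar x_a\ge Ae^{-1/2}\cos\bar y_a-A^2/2.$$
This proves (1). For (2), evaluate (6.2) at $\bigotimes_i\gamma^i_{w_i}$, where $x=y$ and $z_{aj}=\theta y_a$. ∎

*Proof of Theorem 1.2(1).* First let $\mathcal G$ be a single vertex, and start from the measure of Lemma 6.1(2) with $y=3\pi$. For large $B$, both $V(2\pi)$ and $V(4\pi)$ exceed $V(3\pi)+B\varepsilon$.

The functional $\mathcal F$ is convex in each factor, so it does not increase along the line segment from a factor to its update. Along these segments $\bar y$ moves continuously. By Lemma 6.1(1), it can never reach $2\pi$ or $4\pi$. On $[2\pi,4\pi]$ we have $V\ge V(\pi)+14\varepsilon$. The two parts of the lemma therefore give $\mathcal F(\nu_n)\ge\min\mathcal F+\varepsilon$ for all $n$.

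For general $d>D$, take $k=\lfloor d/(m+2)\rfloor\ge d/(3D)$ isolated vertices, and make the remaining variables independent standard Gaussians. The vertices evolve independently, so the gap is at least $k\varepsilon\ge d/(\kappa D)$. ∎

*Proof of Theorem 1.2(2).* Write $y=\pi s+e$, where the $s_a$ are odd integers and $|e_a|\le\pi$. Then $\cos y_a\ge-1+2e_a^2/\pi^2$. With $\alpha=9/B$, we also have
$$y^\top Py\ge(1-\alpha)\pi^2s^\top Ps-(2/\alpha)|e|^2.$$
Since $A=B\varepsilon$, the terms in $|e|^2$ have a nonnegative sum, and
$$V(y)\ge(1-\alpha)\frac{\varepsilon\pi^2}2s^\top Ps-kAe^{-1/2}.$$
At $y=\pi s$, equality holds with $\alpha$ replaced by $0$.

Replacing $s$ by its vector of signs does not increase $s^\top Ps$. Indeed, $|s_as_b|-1\le\frac12(s_a^2-1)+\frac12(s_b^2-1)$, and each vertex has at most three neighbors. If $\mathcal G$ is cubic, the minimum of $s^\top Ps$ over sign vectors is $7k/4-\operatorname{maxcut}(\mathcal G)$. By Lemma 6.1,
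$$\min\mathcal F=k\big(b_0-Ae^{-1/2}\big)+\frac{\varepsilon\pi^2}2\Big(\frac{7k}4-\operatorname{maxcut}(\mathcal G)\Big)+O(k\varepsilon/B).$$

Maximum cut on cubic graphs is APX-hard [1], and its value is at least $3k/4$. So there is a universal $\alpha_0>0$ such that approximating it within $\alpha_0k$ is NP-hard. Fix $B$ large in terms of $\alpha_0$. Since $d=(m+2)k\le2Dk$, an error of $d/(C\kappa D)$ in $\min\mathcal F$ is at most $k\varepsilon/C$. For large $C$, such an approximation determines the maximum cut within $\alpha_0k$. ∎

## Appendix A. Sharpness of the error bound for random shifts

**Proposition A.1.** *Let $d\ge3$, $\kappa\ge C$ and $\kappa Lh^2\le1/C$. There is a potential satisfying (1.1) such that, with probability at least $1/2$ over a uniform shift, every fixed point has $H(\hat\nu\,\|\,\mu_*)\ge c\kappa^2L^2h^4d$.*

*Proof.* Use the potential of Section 6.1 with $\lfloor d/3\rfloor$ isolated vertices, padded with independent Gaussians. This time take $m=1$, $\sigma=L/5$ and $\varepsilon=140/\kappa$. Then $A=\theta^2/2$, and $A/\varepsilon$ is a universal multiple of the original $\kappa Lh^2$, so it is small.

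Consider one vertex. On the shifted grid, (6.1) holds with $\cos(x-\vartheta)$ in place of $\cos x$, where $\vartheta$ is uniform on $[0,2\pi)$. At a fixed point, Poisson summation gives
$$\bar y=\frac{\bar x}{1+\varepsilon}+O(A^2),\qquad\bar z=\theta\bar x+O(A^2).$$
The $x$-factor is a discrete Gaussian centered at $b=(\bar y+\theta\bar z)/(1+\theta^2)$, reweighted by $e^{-A\cos(x-\vartheta)}$. Expanding in $A$ gives $\bar x=b+Ae^{-1/2}\sin(b-\vartheta)+O(A^2)$. Eliminating $\bar y$, $\bar z$ and $b$,
$$\frac{\varepsilon\bar x}{1+\varepsilon}=Ae^{-1/2}\sin(\bar x-\vartheta)+O(A^2).$$
This shows first that $|\bar x|=O(A/\varepsilon)$, and then that $|\bar x|\ge cA/\varepsilon$ whenever $|\sin\vartheta|\ge1/2$. The latter event has probability $2/3$. With probability at least $1/2$, it occurs for at least a third of the vertices.

The potential is even, so $\mu_*$ is centered. The $y$-factors of $\hat\nu$ and $\mu_*$ are therefore Gaussians with variance $1/(1+\varepsilon)$ and means $\bar x/(1+\varepsilon)$ and $0$. Their relative entropy is at least $\bar x^2/4$. Summing over the vertices completes the proof. ∎
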